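# The Price of a Safe Plug-in Model in Reward-Free Exploration for Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Hu, Yang and Wang (2022) showed that in linear mixture MDPs, $\tilde O(d^2H^3/\epsilon^2)$ reward-free episodes produce a single model on which any planner finds a near-optimal policy for any reward. Handing the planner a model instead of the data therefore costs nothing. We show that this fails under two natural strengthenings of their guarantee.

First, require that the policy never falls more than $\epsilon_0=\epsilon/r$ below a baseline with known dynamics. A planner with access to the data achieves $\epsilon_0=0$ for free. For a plug-in model, we determine the minimax sample complexity up to logarithmic factors. It is multiplied by $r^2$ for ordinary transition models, by $\min\{H,r\}$ for Markov models that may halt the episode, and by $\min\{H,1+\log r\}$ if halting may depend on the history. In particular, exact safety costs $\tilde\Theta(d^2H^4/\epsilon^2)$ episodes even with unlimited memory.

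Second, consider only tasks whose optimal policy has a deterministic return. A plug-in model still needs $\Omega(d^2H^3/\epsilon^2)$ episodes, whereas a planner with the data needs $\tilde O(d^2H^2/\epsilon)$.

## 1 Introduction

Model-based reinforcement learning allows a division of labor. One procedure explores the environment and builds a model. Another, which needs no knowledge of the data, later solves that model for whatever reward is of interest. The second procedure is called a *plug-in solver*.

Chen et al. (2022) studied this division in linear mixture MDPs of dimension $d$ and horizon $H$. Their first algorithm uses $\tilde O(d^2H^4/\epsilon^2)$ episodes. Their second uses a maximum total-variance bound to reach $\tilde O(d^2H^3/\epsilon^2)$ when $d\ge H$ and $\epsilon\le H/\sqrt d$. The latter rate is optimal even for planners that keep all the data.

In this paper, we ask how far their guarantee can be strengthened. A planner that keeps the data can be pessimistic, which brings two further benefits at no extra cost. It is never worse than a known baseline policy, and its error scales with the variance of the optimal policy rather than the maximum variance. Can these benefits be built into the model before the reward is known?

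For safety, we determine the price. Allow a slack $\epsilon_0\le\epsilon$ against the baseline, and let $r=\epsilon/\epsilon_0\in[1,\infty]$. The minimax number of episodes is $\tilde\Theta(\Phi\, d^2H^3/\epsilon^2)$, with $\Phi$ as follows.

| What the planner receives | Factor $\Phi$ |
|---|---|
| A stochastic transition model, as in Chen et al. | $r^2$ |
| A Markov model with halting, with or without reward penalties | $\min\{H,r\}$ |
| A history-dependent model with halting and no penalties | $\min\{H,1+\log r\}$ |
| The data | $1$ |

The two rates of Chen et al. are thus the endpoints of a trade-off: exact safety costs precisely the factor $H$ that their variance analysis saves. For variance adaptivity, we show that no improvement is possible, even with halting, penalties and memory together.

Both results have the same cause. The model does not know which outcome of an uncertain transition the reward will favor, so a cautious model must discount every outcome. It then also discounts the transition in tasks where the outcome is irrelevant. Estimation errors add up in quadrature along a trajectory, but these discounts add up linearly.

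## 2 Related Work

**RL with Linear Function Approximation.** Linear mixture MDPs were studied by Modi et al. (2020) and Ayoub et al. (2020). Zhou et al. (2021) proved the regret lower bound from which the $\Omega(d^2H^3/\epsilon^2)$ bound of Chen et al. is derived. We borrow their idea of placing a hypercube bandit at every step. The rest of our argument must differ, because a bound that applies to all planners cannot exceed $d^2H^3/\epsilon^2$ by more than logarithmic factors.

**Reward-Free Reinforcement Learning.** The problem was formulated by Jin et al. (2020). Its tabular rate follows from Ménard et al. (2021) and Ridel and Cohen (2026). For time-homogeneous linear mixtures, Zhang et al. (2021) gave polynomial bounds, and Zhang et al. (2023) obtained the optimal rate. These works concern worst-case suboptimality and do not separate models from data.

**Plug-in Approach.** Agarwal et al. (2020) and Cui and Yang (2020) proved that plug-in methods are optimal with a generative model. Zurek and Chen (2024) gave an average-reward instance on which the empirical model fails to adapt to the optimal bias span. Our lower bounds apply to every exploration strategy and every way of choosing the model within a class.

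**Pessimism and Safe Improvement.** Petrik et al. (2016) studied improvement over a baseline. They reduced the known-baseline case to max-min planning and observed that reward-adjusted models are more conservative. Halting and penalties are the devices of MOReL (Kidambi et al., 2020) and MOPO (Yu et al., 2020). Our benchmark is the max-min planner of Uehara and Sun (2022), whose variance adaptivity was shown offline by Wang et al. (2024). We know of no earlier minimax lower bound for safe or variance-adaptive plug-in models in reward-free exploration.

## 3 Preliminaries

### 3.1 Episodic MDPs

The state and action spaces are finite but arbitrarily large, and the initial state is fixed. We write $x=(s,a)$. A reward $R$ consists of functions $R_h(x)\in[0,1]$ for $h\in[H]$. Policies may be randomized and history-dependent. The expected return of $\pi$ is $V^\pi(R)$, and $V^*(R)=\max_\pi V^\pi(R)$.

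### 3.2 Linear Mixture MDPs

The learner knows features $\phi(x,s')\in\mathbb R^d$ with $\|\sum_{s'}\phi(x,s')V(s')\|_2\le1$ for every $V:\mathcal S\to[0,1]$. Let $\Theta$ be the set of $\theta$ with $\|\theta\|_2\le B$ for which $P_\theta(s'|x)=\theta^\top\phi(x,s')$ is a transition kernel. The true kernels are $P_h=P_{\theta_h}$ with unknown $\theta_h\in\Theta$. Applying the normalization to indicator functions gives

$$B\ge1,\qquad \sum_{s'}\|\phi(x,s')\|_2\le 2d. \tag{1}$$

A *known baseline* is a Markov policy $\pi_0$ whose actions have the same transition law under every $\theta\in\Theta$.

### 3.3 Reward-Free Exploration with a Surrogate

The learner explores adaptively for $K$ episodes and then outputs a surrogate.

**Definition 1.** A *surrogate* assigns to each history $(x_1,\dots,x_h)$ a real penalty and a sub-probability vector $\tilde P$ supported on $\{s':\phi(x_h,s')\ne0\}$. The missing mass halts the episode. The value $\tilde V^\pi(R)$ is the expected sum of rewards minus penalties under these dynamics. A surrogate is

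- *stochastic* if it never halts and has no penalties;
- *Markov* if it depends on the history only through $(h,x_h)$;
- *penalty-free* if all its penalties are zero.

The support condition excludes only transitions that the features rule out. The output $P_{\tilde\theta}$ of Chen et al. belongs to all three classes.

**Definition 2.** Consider all rewards $R$, all $\epsilon_{\rm opt}\ge0$, and all policies $\hat\pi$ with $\tilde V^{\hat\pi}(R)\ge\max_\pi\tilde V^\pi(R)-\epsilon_{\rm opt}$. The surrogate is *$\epsilon$-accurate* if we always have
$$V^{\hat\pi}(R)\ge V^*(R)-\epsilon-\epsilon_{\rm opt}.$$
It is *$\epsilon_0$-safe* if we always have
$$V^{\hat\pi}(R)\ge V^{\pi_0}(R)-\epsilon_0-\epsilon_{\rm opt}.$$

Accuracy is the requirement of Chen et al. As in their work, one output must serve all rewards simultaneously. Our lower bounds use only $\epsilon_{\rm opt}=0$, so they also apply when a multiple of $\epsilon_{\rm opt}$ is allowed. The notation $\tilde O$ hides logarithms of $d,H,B,K$ and $1/\delta$.

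## 4 Safe Reward-Free RL with Plug-in Solver

### 4.1 Algorithm

All our upper bounds share one exploration phase. It combines optimistic maximum likelihood (Liu et al., 2023) with a trajectory-wise uncertainty measure in the spirit of Chen et al. Define

$$\beta=1+d\log(1+8BdK^2)+\log(4H/\delta),\qquad \mathcal L_{j,h}(\theta)=\sum_{i\le j}\log P_\theta(s_{i,h+1}|x_{i,h}),$$

$$\mathcal U_{k,h}=\Big\{\theta\in\Theta:\ \mathcal L_{j,h}(\theta)\ge\max_{\Theta}\mathcal L_{j,h}-\beta\ \text{ for all } j<k\Big\}.$$

Let $\overline P_{k,h}(s'|x)$ and $\underline P_{k,h}(s'|x)$ be the largest and smallest values of $P_\theta(s'|x)$ over $\mathcal U_{k,h}$. With $0/0=0$, the uncertainties of a pair and of a trajectory are

$$W_{k,h}(x)=\sum_{s'}\frac{\big(\overline P_{k,h}(s'|x)-\underline P_{k,h}(s'|x)\big)^2}{\overline P_{k,h}(s'|x)},\qquad Z_k=\min\Big\{1,\sum_{h=1}^HW_{k,h}(x_h)\Big\}.$$

> **Algorithm 1 (Exploration Phase).** For $k=1,\dots,K$:
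> 1. Choose a policy $\pi_k$ and parameters $\theta'_h\in\mathcal U_{k,h}$ that jointly maximize the expectation of $Z_k$ under that policy and those parameters.
> 2. Run $\pi_k$ for one episode.
>
> Return the sets $\mathcal U_{K+1,h}$. If a set ever becomes empty, proceed arbitrarily.

**Lemma 1.** Let $\gamma=21\beta$ and
$$u=\frac{50}{K}\Big(8\gamma dH\log(2BK\sqrt\gamma)+\log\frac2\delta\Big)=\tilde O\Big(\frac{d^2H}{K}\Big).$$
With probability at least $1-\delta$, we have $\theta_h\in\mathcal U_{K+1,h}$ for all $h$, and $\mathbb E^\pi Z_{K+1}\le u$ for every policy $\pi$.

### 4.2 Constructing the Surrogate

Drop the index $K+1$, fix kernels $\hat P_h$ with parameters in $\mathcal U_h$, and put $w=\overline P-\underline P$. We use three surrogates.

**The fitted model** is $\hat P$.

**The lower envelope** is $\underline P$.

**The tempered model** has parameters $\lambda\ge2$ and $t\ge0$. Call an entry $(h,x,s')$ *fine* if $w\le\underline P/\lambda$, and *coarse* otherwise. Let $P^\circ$ equal $\hat P$ on fine entries and $\underline P$ on coarse entries, and set
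$$\tilde P_h(s'|x)=e^{-(\lambda+1)W_h(x)}P^\circ_h(s'|x).$$
At the first step of the episode with $W_h(x_h)>0$, multiply this vector by a further factor $e^{-t}$. The model is Markov when $t=0$, and otherwise uses one bit of memory.

For comparison, the *max-min planner* sees $R$ and maximizes the smallest value of a policy over parameters in $\prod_h\mathcal U_h$. All results are statistical; we do not claim that these procedures are computationally efficient.

### 4.3 Sample Complexity

**Theorem 1.** Let $0<\epsilon\le H$, $0\le\epsilon_0\le\epsilon$ and $r=\epsilon/\epsilon_0$. With probability at least $1-\delta$, Algorithm 1 with $K=\tilde O(\Phi\,d^2H^3/\epsilon^2)$ yields an $\epsilon$-accurate and $\epsilon_0$-safe surrogate that is

- (a) stochastic, for $\Phi=r^2<\infty$;
- (b) Markov and penalty-free, for $\Phi=\min\{H,r\}$;
- (c) penalty-free with one bit of memory, for $\Phi=\min\{H,1+\log r\}$.

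For $\Phi=1$, the max-min planner is $\epsilon$-optimal and no worse than $\pi_0$ for every reward.

Our main result shows that all three factors are necessary.

**Theorem 2.** Let $d\ge2$, $H\ge4$, $0<\epsilon\le2^{-14}H$ and $0\le\epsilon_0\le\epsilon$. In each case below, there are features with $B=\sqrt2$ and a known baseline with the following property. Any algorithm that, on every instance, returns an $\epsilon$-accurate and $\epsilon_0$-safe surrogate of the stated class with probability at least $3/4$ needs
$$K\ge c\,\Phi\,\frac{d^2H^3}{\epsilon^2}$$
episodes, where $c>0$ is an absolute constant and

- (a) $\Phi=r^2$ for stochastic surrogates, if $\epsilon_0>0$;
- (b) $\Phi=\min\{H,r\}$ for Markov surrogates with arbitrary penalties, if $\epsilon_0\le2^{-14}$;
- (c) $\Phi=\min\{H,\,1+\log r/\log H\}$ for penalty-free surrogates with arbitrary memory.

At $\epsilon_0=0$, parts (b) and (c) both give $\Omega(d^2H^4/\epsilon^2)$. The hard instances are convex combinations of at most $d$ known kernels.

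Neither restriction in (b) and (c) can simply be dropped. A surrogate with both memory and penalties can charge once for leaving the baseline, and this restores $\Phi=1$ (Appendix A.4).

## 5 The Dependence on the Variance

Let $\mathrm{Var}^*(R)$ be the smallest variance of the return among optimal policies. One might hope to replace the maximum total variance in the analysis of Chen et al. by this quantity. That is possible with the data, but not with a surrogate.

**Theorem 3.**

(a) On the event of Lemma 1, the max-min planner satisfies, for every $R$,
$$V^*(R)-V^{\hat\pi}(R)\le2\sqrt{15u\,\mathrm{Var}^*(R)}+15Hu.$$
In particular, $\tilde O(d^2H^2/\epsilon)$ episodes suffice for all rewards with $\mathrm{Var}^*(R)=0$.

(b) Let $d\ge2$, $H\ge4$ and $0<\epsilon\le2^{-14}H$. There are features with $B=\sqrt2$ for which the following holds. Suppose that on every instance, with probability at least $3/4$, an algorithm returns a surrogate whose optimal policies are $\epsilon$-optimal for all rewards with $\mathrm{Var}^*(R)=0$. Then $K\ge c\,d^2H^3/\epsilon^2$, even if the surrogate uses halting, penalties and memory.

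For a plug-in model, zero-variance tasks are therefore as hard as arbitrary tasks.

## 6 Conclusion

Replacing the data by a model is free for worst-case accuracy, but not for safety or variance adaptivity. We determined the price of safety for three classes of models, up to logarithmic factors.

Our hard instances have exponentially many states and actions, and the proofs use the support condition in Definition 1. We leave open the price in small MDPs, and the price for Markov models that may invent impossible transitions.

## A Omitted Details for the Upper Bounds

### A.1 Notations

Let $D(P,Q)=\sum(\sqrt P-\sqrt Q)^2\le2$, so that $\sum\sqrt{PQ}=1-D(P,Q)/2$.

For $a\ge b\ge0$, the expression $(a-b)^2/a$ increases in $a$, decreases in $b$, and is at least $(\sqrt a-\sqrt b)^2$. Hence $W_{k,h}(x)$ is non-increasing in $k$. It also bounds $D(P_\theta(\cdot|x),P_{\theta'}(\cdot|x))$ for all $\theta,\theta'\in\mathcal U_{k,h}$.

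### A.2 High-probability Events

The first lemma is the standard bracketing analysis of maximum likelihood.

**Lemma 2.** With probability at least $1-\delta/2$, for all $h$ and $k\le K+1$, we have $\theta_h\in\mathcal U_{k,h}$ and
$$\sum_{i<k}D\big(P_\theta(\cdot|x_{i,h}),P_h(\cdot|x_{i,h})\big)\le3\beta\qquad\text{for all }\theta\in\mathcal U_{k,h}.$$

*Proof.* Let $\rho=1/(4dK^2)$, and take a $\rho$-net of $\Theta$ with at most $(1+8BdK^2)^d$ points. For a net point $v$, put $P_v^+=P_v+\rho\|\phi\|_2$. If $\|\theta-v\|_2\le\rho$, then $P_\theta\le P^+_v\le P_\theta+2\rho\|\phi\|_2$. By (1) and Cauchy–Schwarz, at every $x$,
$$\sum_{s'}P_v^+\le1+\frac1K,\qquad\sum_{s'}\sqrt{P_v^+P_h}\le1-\frac{D(P_\theta,P_h)}2+\frac1K.$$

For $\alpha\in\{1,1/2\}$, evaluate $(P_v^+/P_h)^\alpha$ at each observed step-$h$ transition, divide by its conditional mean, and multiply over episodes. The product is a nonnegative martingale. By Ville's inequality and a union bound, all these martingales stay below $e^{\beta-1}$ with probability at least $1-\delta/2$. On that event, for all $\theta$, $h$ and $j\le K$,
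$$\mathcal L_{j,h}(\theta)-\mathcal L_{j,h}(\theta_h)\le\min\Big\{\beta,\ 2\beta-\sum_{i\le j}D\big(P_\theta(\cdot|x_{i,h}),P_h(\cdot|x_{i,h})\big)\Big\}.$$
The first bound gives $\theta_h\in\mathcal U_{k,h}$. For $\theta\in\mathcal U_{k,h}$ and $j=k-1$, the left side is at least $-\beta$, so the second bound gives the remaining claim. ∎

### A.3 Proof of Lemma 1

We need to control the entrywise widths. The potential below adapts the variational construction of Lewis weights (Lewis, 1978); see Jambulapati et al. (2024) for related weights for general losses.

**Lemma 3.** On the event of Lemma 2, for every $h$,
$$\sum_{k\le K}W_{k,h}(x_{k,h})\le8\gamma d\log(2BK\sqrt\gamma).$$

*Proof.* Fix $h$. Write $\phi_{is}=\phi(x_{i,h},s)$ and $p_{is}=P_h(s|x_{i,h})$, omitting zero features. Let
$$G(p,b)=\int_0^b\frac{y}{p+y}\,dy,\qquad\text{so that}\qquad \frac{b^2}{2(p+b)}\le G(p,b)\le b.$$
For positive definite $N$, write $\|\phi\|_N=\sqrt{\phi^\top N\phi}$ and define
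$$\Psi_k(N)=\frac\gamma2\log\det N-\frac{\operatorname{tr}N}{8B^2}-\sum_{i\le k}\sum_sG(p_{is},\|\phi_{is}\|_N).$$
This function tends to $-\infty$ at infinity and at the boundary of the cone. It therefore has a maximizer $N_k$, and stationarity gives
$$\gamma N_k^{-1}=\frac{I}{4B^2}+\sum_{i\le k}\sum_s\frac{\phi_{is}\phi_{is}^\top}{p_{is}+\|\phi_{is}\|_{N_k}}. \tag{2}$$

Now consider
$$F_k(y)=\frac{\|y\|_2^2}{4B^2}+\sum_{i\le k}\sum_s\frac{\langle y,\phi_{is}\rangle^2}{p_{is}+|\langle y,\phi_{is}\rangle|}.$$
Since $(p-q)^2/(p+|p-q|)\le4(\sqrt p-\sqrt q)^2$, Lemma 2 gives, for $\theta\in\mathcal U_{k,h}$,
$$F_k(\theta-\theta_h)\le1+4(3\beta+2)\le\gamma.$$
On the other hand, if $\|y\|_{N_k^{-1}}=1$, then $|\langle y,\phi_{is}\rangle|\le\|\phi_{is}\|_{N_k}$, so (2) gives $F_k(y)\ge\gamma$. As $F_k$ strictly increases along rays, every $\theta\in\mathcal U_{k,h}$ satisfies $\|\theta-\theta_h\|_{N_k^{-1}}\le1$.

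Both envelopes at $(x_{k,h},s)$ are therefore within $b_s=\|\phi_{ks}\|_{N_k}$ of $p_{ks}$. Hence
$$W_{k,h}(x_{k,h})\le\sum_s\frac{4b_s^2}{p_{ks}+b_s}\le8\big(\Psi_{k-1}(N_k)-\Psi_k(N_k)\big)\le8\big(\max\Psi_{k-1}-\max\Psi_k\big).$$
The sum over $k$ telescopes. The claim follows from $\gamma\ge21$ and
$$\max\Psi_0=\frac{\gamma d}2\big(\log(4B^2\gamma)-1\big),\qquad \max\Psi_K\ge\Psi_K(I/K^2)\ge-\gamma d\log K-3d.\qquad∎$$

The next lemma is a stopped form of Hellinger subadditivity (compare Jayram, 2009; Foster et al., 2021).

**Lemma 4.** Suppose $D(P_h(\cdot|x),P'_h(\cdot|x))\le c_h(x)$ for all $h,x$, and let $Z=\min\{1,\sum_hc_h(x_h)\}$. For any policy, the two trajectory laws satisfy
$$\mathbb E'Z\le25\,\mathbb EZ,\qquad D(\mathbb P,\mathbb P')\le15\,\mathbb EZ.$$

*Proof.* Let $c'_h=c_h(x_h)$ as long as $\sum_{j\le h}c_j(x_j)\le1$. Let $c'_h=2$ at the first step where this fails, and $c'_h=0$ afterwards. Then $\sum_hc'_h\le3Z$.

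The sub-stochastic process with kernels $\sqrt{P_hP'_h}$ loses total mass $D(\mathbb P,\mathbb P')/2$. At step $h$ it loses at most a fraction $c_h/2$. Counting all mass that reaches the crossing step as lost, and applying Cauchy–Schwarz,
$$D(\mathbb P,\mathbb P')\le\sum_h\sum_{x_{1:h}}\sqrt{\mathbb P(x_{1:h})\mathbb P'(x_{1:h})}\;c'_h\le3\sqrt{\mathbb EZ\cdot\mathbb E'Z}.$$
The triangle inequality in $\ell_2$ gives $\sqrt{\mathbb E'Z}\le\sqrt{\mathbb EZ}+\sqrt{D(\mathbb P,\mathbb P')}$. With $a^4=\mathbb EZ$ and $b^4=\mathbb E'Z$, we obtain $b^2\le a^2+\sqrt3ab$. Thus $b\le\sqrt5a$, which implies both claims. ∎

*Proof of Lemma 1.* Work on the event of Lemma 2. Monotonicity, the choice of $\pi_k$ and Lemma 4 give, for all $\pi$ and $k\le K$,
$$\mathbb E^\pi Z_{K+1}\le\mathbb E^\pi Z_k\le25\,\mathbb E^{\pi_k}Z_k.$$
Any $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Ville's inequality therefore gives, with probability at least $1-\delta/2$,
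$$\sum_k\mathbb E^{\pi_k}Z_k\le2\sum_{k,h}W_{k,h}(x_{k,h})+2\log(2/\delta).$$
Average the first display over $k$ and apply Lemma 3. ∎

### A.4 Proof of Theorem 1 and Theorem 3(a)

**Lemma 5.** Consider a penalty-free Markov surrogate with $\tilde P_h(s'|x)=0$ whenever $P_h(s'|x)=0$. Let $\kappa_h(x)$ be its halting probability. Under the true law of a policy $\pi$, define
$$L_h=\prod_{j<h}\frac{\tilde P_j(s_{j+1}|x_j)}{P_j(s_{j+1}|x_j)},\qquad\zeta=\mathbb E\big[\max_hL_h-1\big],\qquad Y=\min\Big\{1,\sum_h\kappa_h(x_h)\Big\}.$$
Then, for every $R$,
$$-H\zeta\le V^\pi(R)-\tilde V^\pi(R)\le H(3\zeta+2\,\mathbb EY).$$

*Proof.* We have $\tilde V^\pi(R)=\sum_h\mathbb E[L_hR_h(x_h)]$, which gives the left inequality.

Stop the sum of the $\kappa_h$ as in Lemma 4, now placing $1$ at the crossing step. The stopped sum is at most $2Y$. So the surrogate halts with probability at most $\mathbb E[2Y\max_hL_h]\le2\,\mathbb EY+2\zeta$. Since $1-\mathbb EL_h$ is the probability of halting before step $h$,
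$$\mathbb E(1-L_h)_+=1-\mathbb EL_h+\mathbb E(L_h-1)_+\le2\,\mathbb EY+3\zeta.$$
Summing over $h$ gives the right inequality. ∎

Now work on the event of Lemma 1. Along the baseline $W_h=0$, so each of our surrogates evaluates $\pi_0$ exactly. Suppose such a surrogate overestimates every value by at most $e_+$ and underestimates it by at most $e_-$. Then it is $e_+$-safe and $(e_++e_-)$-accurate.

**The fitted model.** Total variation is at most $\sqrt D$, so Lemma 4 gives $e_\pm\le H\sqrt{15u}$. Taking $u\le\epsilon_0^2/(60H^2)$ proves part (a).

**The lower envelope.** Here $\zeta=0$. By Cauchy–Schwarz and the monotonicity in A.1,
$$\kappa_h=\sum_{s'}(P_h-\underline P_h)\le\Big(\sum_{s'}\frac{(P_h-\underline P_h)^2}{P_h}\Big)^{1/2}\le\sqrt{W_h}.$$
Thus $Y\le\sqrt{HZ_{K+1}}$, which gives $e_+=0$ and $e_-\le2H\sqrt{Hu}$. Taking $u\le\epsilon^2/(4H^3)$ gives the factor $H$ in (b) and (c).

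**The tempered model.** Fix $h$ and $x$, and split $W=W_{\rm fine}+W_{\rm coarse}$. Coarse entries have $\overline P\le(\lambda+1)w$, so
$$\sum_{\rm coarse}w\le(\lambda+1)W_{\rm coarse}.$$
On fine entries with $P>0$, put $y=\hat P/P-1$, so that $|y|\le1/\lambda$. Fine entries with $P=0$ have $\hat P=0$. Therefore
$$\sum_{\rm fine}Py=\sum_{\rm coarse}(P-\hat P)\le(\lambda+1)W_{\rm coarse},\qquad\sum_{\rm fine}Py^2\le\Big(1+\frac1\lambda\Big)W_{\rm fine}.$$
Use $(1+y)^\lambda\le1+\lambda y+\lambda^2y^2$ on fine entries and $P^\circ\le P$ on coarse entries. This yields
$$\sum_{s'}P\,(P^\circ/P)^\lambda\le1+\lambda(\lambda+1)W.$$

For $t=0$, it follows that $L_h^\lambda$ is a supermartingale. Hence $\mathbb P(\max_hL_h\ge b)\le b^{-\lambda}$, and $\zeta\le2/\lambda$. Also $\kappa_h\le2(\lambda+1)W_h\le3\lambda W_h$, so $\mathbb EY\le3\lambda u$.

For $t>0$, the likelihood ratio is $1$ until the extra factor is applied, and $e^{-t}L_h$ afterwards. Its expected excess over $1$ is at most $\int_1^\infty(be^t)^{-\lambda}db\le 2e^{-\lambda t}/\lambda$. The extra factor lowers each value by at most $Ht$. Altogether,
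$$e_+\le\frac{2H}{\lambda}e^{-\lambda t},\qquad e_-\le H\Big(t+\frac6\lambda+6\lambda u\Big).$$

For (b), take $t=0$ and $\lambda=16H/\epsilon_0$. Then $u\le\epsilon\epsilon_0/(192H^2)$ suffices.

For (c), take $\lambda=2H(8+\log r)/\epsilon$ and $t=(\log r)/\lambda$. Then $u\le\epsilon^2/(24H^2(8+\log r))$ suffices.

**The max-min planner.** Let $X\in[0,H]$ be the return of a policy $\pi$, and let $\mathbb P'$ be its trajectory law under parameters in $\prod_h\mathcal U_h$. Write $\mathbb P'-\mathbb P=2e\sqrt{\mathbb P}+e^2$ with $e=\sqrt{\mathbb P'}-\sqrt{\mathbb P}$. Summing against $X-\mathbb EX$ and using Lemma 4 gives
$$|\mathbb E'X-\mathbb EX|\le2\sqrt{15u\operatorname{Var}X}+15Hu.$$
The true parameters lie in the confidence sets, so $V^{\hat\pi}(R)$ is at least the smallest value of $\pi$ over those sets. Taking $\pi=\pi_0$ proves exact safety. Taking $\pi$ optimal proves Theorem 3(a). Since $\operatorname{Var}X\le H^2$, this also proves the last claim of Theorem 1. ∎

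**Remark (memory and penalties together).** Take $t=0$, and charge a penalty $2H/\lambda$ at the first step with $W_h(x_h)>0$. Up to that step $L_h=1$. Ville's inequality, applied conditionally from that step, shows that the expected penalty covers the overestimate. Thus $e_+=0$ and $e_-\le H(8/\lambda+6\lambda u)$. Choosing $\lambda=16H/\epsilon$ gives $\Phi=1$.

## B The Lower Bounds

### B.1 Proof Overview

The proofs have a statistical step and a deterministic step. The statistical step shows that, with too few episodes, one fixed surrogate must be correct on a whole family of instances. Across this family, the biases of certain actions take every possible sign pattern.

The deterministic step constructs *test rewards*, each making those actions harmful in some instance of the family. The surrogate must discourage the actions in every test. Its values are affine in the reward, so it also discourages them for a combination of the tests under which they are useful.

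### B.2 The Hard Instances

Let $m=\lfloor d/2\rfloor$. The construction has an integer parameter $n\in[H/4,H/2]$ and real parameters $0<p\le1/4$ and $0<\eta\le p/2$. Put $T=H-n$.

States are binary strings of length at most $n$, and the initial state is the empty string. Strings of length $n$ are absorbing and are called *leaves*. Actions are vectors in $\{0,1\}^m$. An instance is an array $\xi\in\{\pm1\}^{n\times m}$. At step $h\le n$, one bit is appended to the state, with
$$P_h(s1\,|\,s,a)=p+\eta\langle\xi_h,a\rangle/m.$$

To see that this is a linear mixture MDP, take $2m$ base kernels indexed by $(i,\pm)$, which append a $1$ with probability $p\pm\eta a_i$. Then $P_h$ is the uniform mixture of the kernels $(i,\xi_{h,i})$. Let $\phi$ be the vector of base kernels divided by $\sqrt{2m}$, padded with a zero if $d$ is odd. The normalization holds, and $\|\theta_h\|_2=\sqrt2$. For $h>n$, use any fixed mixture of this form.

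The baseline $\pi_0$ always plays $0$, on which all base kernels agree. It generates independent Bernoulli$(p)$ bits, whose law we denote by $\mathbb P_0$. We say that a leaf *pays* $t\in[0,T]$ if every action there earns $t/T$ in each of the last $T$ steps.

For a surrogate $M$, let $\Xi(M)$ be the set of instances on which $M$ meets the guarantee under consideration.

**Lemma 6.** Suppose an algorithm succeeds with probability at least $3/4$ on every instance, and
$$K<\frac{m^2p}{1600\,\eta^2}. \tag{3}$$
Then there are an output $M$ and actions $a_1,\dots,a_n$ with the following properties.

1. The numbers $f_h=\|a_h\|_1/m$ lie in $\{0\}\cup[1/8,1]$, and $\sum_hf_h\ge n/8$.
2. For every $\sigma\in\{\pm1\}^n$, some instance $\xi^\sigma\in\Xi(M)$ has $P_h(s1|s,a_h)=p+\sigma_h\eta f_h$ for all $h\le n$.

*Proof.* Suppose some $\Xi(M)$ shatters a set of at least $mn/4$ coordinates. Let $a_h$ indicate its coordinates in row $h$, and replace $a_h$ by $0$ when $f_h<1/8$. Both properties follow.

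Otherwise, the Sauer–Shelah lemma and Hoeffding's inequality show that every $\Xi(M)$ has density at most $\rho=\min\{1/2,e^{-mn/8}\}$. Draw $\xi$ uniformly, and let $\mathcal D$ contain the data and the algorithm's randomness. Data processing for the event $\{\xi\in\Xi(M)\}$ gives
$$I(\xi;\mathcal D)\ge\mathrm{kl}(3/4,\rho)\ge\max\Big\{0.13,\ \frac{3mn}{32}-\log2\Big\}\ge\frac{mn}{100}.$$

Flipping one coordinate changes one Bernoulli parameter per episode, by at most $2\eta/m$. All these parameters $q$ satisfy $q(1-q)\ge p/4$. By the chain rule, the KL divergence between the two laws of $\mathcal D$ is at most $16K\eta^2/(m^2p)$, for any adaptive exploration. As the coordinates are independent,
$$I(\xi;\mathcal D)\le\sum_{j}I(\xi_j;\mathcal D\mid\xi_{-j})\le mn\cdot\frac{16K\eta^2}{m^2p}.$$
This contradicts (3). ∎

In each proof below, we assume (3), fix $M$ and the $a_h$ from Lemma 6, and derive a contradiction. Let $\pi_1$ play $a_h$ at step $h\le n$. Write $\xi^+$ and $\xi^-$ for the instances with constant sign vectors.

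We will use the following **averaging property**. Suppose a deterministic policy plays only $0$ or $a_h$ at each step $h\le n$. Then its law on strings in $\xi^\sigma$, averaged over uniform $\sigma$, is $\mathbb P_0$. Indeed, the probability of a string is a product whose $h$-th factor is affine in $\sigma_h$ and depends on no other sign.

### B.3 Proof of Theorem 3(b) and Theorem 2(a)

Take
$$n=\lfloor H/2\rfloor,\qquad p=\frac1{4n},\qquad\eta=\frac{128\epsilon}{nT}.$$
Then $\eta\le p/2$ and $\eta T\le1/2$. The right side of (3) is $\Omega(d^2H^3/\epsilon^2)$.

For this subsection only, add an action *quit*. At the initial state it leads to a new absorbing state, and elsewhere it has the transitions of action $0$. Lemma 6 is unaffected.

Let $E$ be the set of leaves containing a $1$, and let $q_\pm$ be the probability of $E$ under $\pi_1$ in $\xi^\pm$. Telescoping the products gives
$$q_+-q_-=\prod_h(1-p+\eta f_h)-\prod_h(1-p-\eta f_h)\ge\frac58\cdot2\eta\sum_hf_h\ge\frac{\eta n}8.$$

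Define two rewards $R^+$ and $R^-$.

- Quitting at the initial state earns $H/2+2\epsilon$ in total, spread evenly over the episode.
- Otherwise, at step $h\le n$, action $a_h$ earns $1/2$ and all other actions earn $0$.
- Under $R^\pm$, a leaf $z$ pays $\frac T2\big(1\pm(\mathbf 1_E(z)-q_\mp)\big)$.

Consider $R^\pm$ in the instance $\xi^\mp$. The policy $\pi_1$ has value $H/2$. It is best among policies that do not quit, since changing an action loses $1/2$ immediately and gains at most $2\eta\cdot T/2\le1/2$ in continuation value.

So quitting is optimal and has zero variance, and every non-quitting policy loses at least $2\epsilon$. Therefore, under both $R^+$ and $R^-$, the surrogate $M$ values every non-quitting policy strictly below the best quitting policy. By the support condition, the latter value is the same for both rewards. Hence $M$ also strictly prefers quitting under $R^0=(R^++R^-)/2$.

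Under $R^0$, however, all leaves pay the same amount, and $\pi_1$ surely earns
$$\frac H2+\frac T4(q_+-q_-)\ge\frac H2+4\epsilon.$$
Thus $\pi_1$ is optimal with zero variance, and quitting loses at least $2\epsilon$. This contradiction proves Theorem 3(b).

For Theorem 2(a), replace $\epsilon$ by $\epsilon_0$ and let the baseline quit. Safety under $R^\pm$ again forces $M$ to prefer quitting under $R^0$. But a stochastic surrogate evaluates both quitting and $\pi_1$ exactly under $R^0$, so it prefers $\pi_1$. ∎

### B.4 Proof of Theorem 2(b)

Take
$$\tau=\frac{256\epsilon}H,\qquad\ell=\max\Big\{1,\Big\lceil\frac{H\epsilon_0}{4\epsilon}\Big\rceil\Big\},\qquad n=\ell\Big\lfloor\frac H{2\ell}\Big\rfloor,\qquad p=\frac1{4\ell},\qquad\eta=\frac{8\tau}T.$$
Then $\ell\le H/2$, $n\ge H/4$, and
$$64\epsilon_0\le\ell\tau\le\tau+64\epsilon_0\le1/32. \tag{4}$$
In particular, $\eta\le p/2$ and $\eta T\le1/4$. Up to a constant, the right side of (3) is
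$$\frac{d^2H^2}{\ell\tau^2}=\Omega\Big(\frac{d^2H^3}{\epsilon(\epsilon_0+\epsilon/H)}\Big)=\Omega\Big(\frac{d^2H^3}{\epsilon^2}\min\{H,r\}\Big).$$

Unless stated otherwise, during the first $n$ steps action $0$ earns $1/2$ and all other actions earn $0$. We write $\tilde V$ and $\tilde Q$ for the optimal value functions of $M$, evaluating a string $s$ at step $h=|s|+1$. An action is *greedy* if it maximizes $\tilde Q$.

**Step 1: two tests and a neutral reward.** Let $F_y(t)$ be the value $\tilde V(y)$ when all leaves below $y$ pay $t$. By the support condition, other leaves do not affect it. The function $F_y$ is a maximum of non-decreasing affine functions. Hence there is $t_y\in[T/2,T]$ with
$$F_y(0)+F_y(t_y)=2F_y(T/2). \tag{5}$$

Divide the first $n$ steps into blocks of length $\ell$. A *root* is a string $z$ at the start of a block. Its *spine* consists of the states $z0^i$ for $0\le i<\ell$. Its *exits* are the states $z0^i1$ for $0\le i<\ell$, together with $z0^\ell$. Starting from $z$, every policy reaches each spine state with probability at least $1-3p\ell/2\ge1/2$.

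Define three payoffs for the leaves below $z$.

| | Leaves below $y=z0^i1$ | Leaves below $y=z0^\ell$ |
|---|---|---|
| Test $+$ | $t_y$ | $0$ |
| Test $-$ | $0$ | $t_y$ |
| Neutral | $T/2$ | $T/2$ |

For a spine state $s$, let $g^+(s)$, $g^-(s)$ and $g^0(s)$ be the gap $\tilde Q(s,0)-\tilde Q(s,a_h)$ under these three payoffs. Call $z$ *$\pm$-regular* if action $0$ is greedy along its entire spine in test $\pm$.

Suppose $z$ is regular for both signs. By (5), the neutral value of each exit is the average of its two test values. This identity propagates backward along the spine, because $\tilde Q$ is affine in the successor values and action $0$ is greedy in both tests. So action $0$ is greedy on the spine for the neutral payoff too, and
$$g^0(s)=\tfrac12\big(g^+(s)+g^-(s)\big). \tag{6}$$

Call a spine state *$\pm$-exposed* if its root is not $\pm$-regular, or if $g^\pm(s)\le1/2+\tau f_h$. Give a state at step $h$ the weight $f_h$. Let $N^\pm(z)\le\ell$ be the total weight of the $\pm$-exposed states on the spine of $z$.

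**Step 2: safety allows few exposed states.** Fix a block and a sign, and apply test $\pm$ below every root of that block. At each $\pm$-exposed state whose root is $\pm$-regular, raise the reward of $a_h$ by $g^\pm(s)$. The resulting reward lies in $[0,1]$. This makes $a_h$ tie with action $0$ and changes no optimal value of $M$.

Let $\hat\pi$ be a deterministic greedy policy that plays $a_h$ at these states. Elsewhere, let it play $0$ whenever $0$ is greedy.

We bound the advantages of its actions relative to $\pi_0$ in the instance $\xi^\mp$. The baseline values of two siblings differ by at most $T$. So a nonzero action whose reward was not raised has advantage at most $-1/2+\eta T\le-1/4$.

At a spine state $s$,
$$\pm\big(V^{\pi_0}(s1)-V^{\pi_0}(s0)\big)\ge T/4.$$
Indeed, in test $+$ the expected leaf payoff is at least $T/2$ from $s1$ and at most $\ell pT=T/4$ from $s0$. In test $-$ it is $0$ from $s1$ and at least $3T/8$ from $s0$. A raised action therefore has advantage at most
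$$\tau f_h-\eta f_hT/4=-\tau f_h.$$

All advantages of $\hat\pi$ are thus nonpositive. By the performance difference lemma, $\hat\pi$ loses at least $\tau N^\pm(z)/2$ from a $\pm$-regular root $z$. From any other root it loses at least $1/8$, which also exceeds $\tau N^\pm(z)/2$ by (4).

At a state before the block, $\hat\pi$ either plays $0$ or loses at least $1/4$. Backward induction therefore shows that its loss from the initial state is at least $\frac\tau2\mathbb E_0N^\pm(z)$. Safety implies
$$\mathbb E_0N^\pm(z)\le2\epsilon_0/\tau.$$

Sum this over both signs and all $n/\ell$ blocks. By (4), the expected exposed weight is at most $n/16$. The total weight is at least $n/8$. So, with each block's root drawn from $\mathbb P_0$, the spine states exposed for neither sign have expected total weight at least $n/16$.

**Step 3: unexposed states destroy accuracy.** Let all leaves pay $T/2$. At each unexposed spine state, (6) gives $g^0(s)>1/2+\tau f_h$, and in particular $a_h\ne0$. Raise the reward of $a_h$ to $1/2+\tau f_h$ at all such states, in all blocks.

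No optimal value of $M$ changes, and none of the raised actions becomes greedy. A greedy policy therefore earns at most $n/2+T/2=H/2$ on every trajectory.

Now consider the policy that plays $a_h$ at unexposed spine states and $0$ elsewhere. By the averaging property, in some instance $\xi^\sigma$ its value is at least
$$\frac H2+\tau\cdot\frac12\cdot\frac n{16}\ge\frac H2+2\epsilon.$$
This contradicts the accuracy of $M$ on $\xi^\sigma$. ∎

### B.5 Proof of Theorem 2(c)

If $r<H^8$, the claim follows from Theorem 3(b), whose instances have a known baseline. So assume $r\ge H^8$, allowing $r=\infty$. Take
$$n=\lfloor H/2\rfloor,\qquad p=\min\Big\{\frac14,\frac{\log r}{8n\log H}\Big\},\qquad\eta=\frac{64\epsilon}{nT}.$$
Then $p\ge1/H$, $\eta\le p/2$ and $\eta T\le1/64$. The right side of (3) is $\Omega(d^2H^4p/\epsilon^2)$, which is the claimed bound.

Let $\mathcal G$ be the set of leaves with $\mathbb P_0(z)\ge r^{-1/2}$. We have
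$$\mathbb E_0\log\frac1{\mathbb P_0(z)}\le np\log\frac ep\le2np\log H\le\frac{\log r}4.$$
Markov's inequality gives $\mathbb P_0(\mathcal G)\ge1/2$. When $r=\infty$, the set $\mathcal G$ contains every leaf.

**Step 1: one test for each leaf.** Fix $z\in\mathcal G$. Let $q_h=p$ if $z_h=1$, and $q_h=1-p$ otherwise. Define
$$v^z_n=T,\qquad v^z_{h-1}=(q_h+2\eta)\,v^z_h.$$
Under the reward $R^z$, the leaf $z$ pays $T$. At its prefix $z_{<h}$, action $0$ earns $2\eta v_h^z$, and action $a_h$ earns $(2+f_h/2)\eta v_h^z$. All other rewards are zero.

Then $v_h^z$ is the baseline's value at $z_{\le h}$, and
$$\mathbb P_0(z_{<h})\,v_h^z\ge T\,\mathbb P_0(z). \tag{7}$$

For a string $s$ of length $h-1$, the sum of $v_h^z$ over the leaves extending $s$ is at most $2T(1+4\eta)^{n-h}\le4T$. Since $10\eta T\le1$, each $R^z$ and the sum $R=\sum_{z\in\mathcal G}R^z$ take values in $[0,1]$.

**Step 2: one policy solves every test.** Consider $R^z$ in the instance $\xi^\sigma$ with $\sigma_h=1-2z_h$. There, action $a_h$ lowers the probability of continuing toward $z$ by $\eta f_h$. Relative to $\pi_0$, the advantages are as follows.

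- At $z_{<h}$, a nonzero $a_h$ has advantage $-\eta f_hv_h^z/2\le-\eta v_h^z/16$.
- At $z_{<h}$, every other nonzero action has advantage at most $-\eta v_h^z$.
- At leaves and off the path to $z$, all advantages are zero.

Suppose a deterministic policy first plays a nonzero action along this path at step $h\le n$. By (7), it loses at least
$$\frac{\eta T\,\mathbb P_0(z)}{16}=\frac{4\epsilon\,\mathbb P_0(z)}n>\epsilon_0.$$
For finite $r$, the last inequality uses $\sqrt r>n$. By safety, every deterministic $M$-optimal policy for $R^z$ therefore plays $0$ along the path to $z$.

Let $\pi^\circ$ play $0$ for the first $n$ steps. From each leaf, let it maximize the expected number of remaining steps under $M$. This policy does not depend on $z$.

The surrogate has no penalties, and by the support condition no reward can be earned after leaving the path to $z$. Hence $\pi^\circ$ is $M$-optimal for every $R^z$.

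**Step 3: the sum of the tests.** Without penalties, surrogate values are linear in the reward. So $\pi^\circ$ is also $M$-optimal for $R$. Its true value is $V^{\pi_0}(R)$ in every instance.

By the averaging property and (7), the gain of $\pi_1$ over this value, averaged over $\sigma$, is
$$\sum_{z\in\mathcal G}\sum_{h\le n}\mathbb P_0(z_{<h})\frac{\eta f_hv_h^z}2\ \ge\ \frac{\eta T}2\,\mathbb P_0(\mathcal G)\sum_hf_h\ \ge\ \frac{\eta Tn}{32}=2\epsilon.$$
So $M$ is not $\epsilon$-accurate on some $\xi^\sigma\in\Xi(M)$, a contradiction. ∎

## C Auxiliary Lemmas

**Lemma 7 (Sauer–Shelah; Sauer, 1972).** A set $\Xi\subseteq\{\pm1\}^N$ *shatters* a set of coordinates if it realizes every sign pattern on them. If $\Xi$ shatters no set of more than $j$ coordinates, then $|\Xi|\le\sum_{i\le j}\binom Ni$.

**Lemma 8 (Ville's inequality).** If $(X_j)$ is a nonnegative supermartingale with $X_0=1$, then $\mathbb P(\sup_jX_j\ge b)\le1/b$ for every $b>0$.

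**Lemma 9 (Performance difference; Kakade and Langford, 2002).** For a Markov policy $\pi'$, call $Q^{\pi'}_h(s,a)-V^{\pi'}_h(s)$ the *advantage* of $a$ relative to $\pi'$. For every policy $\pi$, and from every starting state and step, $V^\pi-V^{\pi'}$ equals the expected sum of these advantages along the trajectory of $\pi$.
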